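# Non-Borel Regions of Convergence to Consensus and the Projection Method under Controlled Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DeGroot model, the initial opinions that lead to consensus form a subspace. We study the corresponding region when a coordinator selects one of finitely many stochastic matrices at each step. For matrices with positive diagonals and a communication digraph without isolated vertices, there is a dichotomy. If the digraph has a spanning out-tree, or all its final classes are singletons, then the region is a subspace. For every other such digraph, some real weights make it non-Borel. With three agents the region is always closed. With four agents, rational weights and reciprocal links, it can be non-Borel, and membership of rational vectors can be $\Sigma^1_1$-complete. Nevertheless, for positive diagonals the orthogonal projection method extends to the closure of the region. For rational data, the least correction of the opinions can then be approximated to any accuracy if, in each matrix, every link between basic agents lies on a cycle. Without this condition, no algorithm approximates it.

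## 1. INTRODUCTION

Much of the theory of multi-agent systems asks when repeated averaging ends in agreement. In the model of DeGroot [1], the vector of opinions obeys $s(k)=Ps(k-1)$ with a row stochastic matrix $P$. When the communication digraph has no spanning out-tree, the outcome depends on $s(0)$. Agaev and Chebotarev [2] showed that, if the powers of $P$ converge, consensus is reached exactly from the subspace

$$T_P=\mathcal R(I-P)\oplus\operatorname{span}\mathbf 1, \tag{1}$$

where $\mathcal R$ denotes the range and $\mathbf 1=(1,\ldots,1)^{\rm T}$. They proposed correcting any other initial vector by projecting it orthogonally onto $T_P$.

Now let the network have several modes, given by a finite family $\mathcal P=\{P_1,\ldots,P_m\}$ of stochastic matrices. A coordinator chooses a *switching sequence* $\sigma\in\{1,\ldots,m\}^{\mathbb N}$, and

$$s(k)=P_{\sigma_k}s(k-1),\qquad k=1,2,\ldots. \tag{2}$$

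The *region of convergence to consensus* $T_{\mathcal P}$ consists of the vectors $s(0)$ for which some $\sigma$ makes $s(k)$ tend to a multiple of $\mathbf 1$. We ask whether this region has a description comparable to (1), and whether one can project onto it.

The neighboring questions have manageable answers. For a prescribed sequence of matrices, the successful initial vectors form a subspace, which was studied in [3]. It is decidable whether all sequences bring all vectors to consensus [4, 5]. It is decidable in polynomial time whether some sequence does so [6]. For general switched linear systems, stabilizability is undecidable [7].

The obstacle for $T_{\mathcal P}$ is stronger than undecidability: the region need not be a Borel set. In that case no countable Boolean combination of equations and inequalities between continuous functions describes it. For positive diagonals, we determine exactly which digraphs without isolated vertices admit such a region. We also find the least number of agents at which it appears. We then show that the closure of the region is simple enough to support the projection method.

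Several of our tools are known. Encoding words by stochastic matrices of order two is classical [8]. Dube [9] used Post's correspondence problem to obtain undecidability results on self-affine sets. Finkel found non-Borel relations accepted by two-tape Büchi automata [10] and proved $\Sigma^1_1$-completeness of the infinite Post problem with a regular constraint [11]. Theorems 3 and 4 adapt these ideas to model (2), which has neither control states nor an acceptance condition. The link between unbounded choice and the analytical hierarchy is also known; see [12].

Sections 2 and 3 contain the notation and the results quoted from elsewhere. The dichotomy is stated in Section 4. Sections 5 and 6 treat systems of three and four agents, and Sections 7 and 8 treat the projection method. The proofs are collected in the Appendix.

## 2. BASIC NOTATION

The digraph of a stochastic matrix $(p_{ij})$ has vertices $1,\ldots,n$ and an arc $(j,i)$ whenever $i\ne j$ and $p_{ij}>0$. In this case agent $i$ *listens to* agent $j$. The *communication digraph* $\Gamma$ of $\mathcal P$ is the union of the digraphs of its matrices.

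As in [2], a *final class* is the vertex set of a strong component of $\Gamma$ that no arc enters from outside. The final classes are $C_1,\ldots,C_\nu$. Their members are the *basic* agents, and $b$ is the number of these agents. A spanning out-tree exists if and only if $\nu=1$.

A family is *reciprocal* if the digraph of each of its matrices is symmetric. It is *balanced* if, in the digraph of each of its matrices, every arc between basic agents lies on a directed cycle. Reciprocal families are balanced.

For a word $w=a_1\ldots a_k$, put $P_w=P_{a_k}\cdots P_{a_1}$. Let $W=P_m\cdots P_1$. Repeating the word $12\ldots m$ forever is called *cyclic switching*. The Euclidean norm is $\|\cdot\|$, and $\operatorname{dist}$ is the Euclidean distance.

Put $\operatorname{osc}s=\max_i s_i-\min_i s_i$. Along (2), the maximum does not increase and the minimum does not decrease. Hence consensus is equivalent to $\operatorname{osc}s(k)\to0$.

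## 3. AUXILIARY RESULTS FROM MATRIX THEORY AND LOGIC

Suppose that all matrices of $\mathcal P$ have positive diagonals. Then $W$ has a positive diagonal and the same final classes as $\Gamma$, and the following holds (see [2]).

**(F1)** The limit $W^\infty=\lim W^k$ exists. Its rows indexed by $C_i$ all equal $(\pi_0^i)^{\rm T}$, where $\pi_0^i$ is a probability vector with support $C_i$. Its other rows are convex combinations of these.

Number the finite sequences of natural numbers by $0,1,2,\ldots$ and call them *nodes*. Do this so that $0$ is the empty sequence and the *parent* $p(j)$, obtained by deleting the last term, satisfies $p(j)<j$. A *tree* is a set of nodes that contains $0$ and is closed under taking parents. Trees form a compact subspace of $\{0,1\}^{\mathbb N}$. A set is *analytic* if it is a projection of a Borel set in a product of Polish spaces.

**(F2)** The trees that have an infinite branch form an analytic set that is not Borel [13, Section 27.A].

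An analytic set is *complete* if the set in (F2) is its preimage under a continuous map. Such a set is not Borel. The region $T_{\mathcal P}$ is always analytic, since the condition $\operatorname{osc}s(k)\to0$ defines a Borel set of pairs $(s(0),\sigma)$.

A set of natural numbers is $\Sigma^1_1$ if it is defined by an arithmetical formula preceded by one existential quantifier over sequences. It is $\Sigma^1_1$-*complete* if, in addition, every $\Sigma^1_1$ set reduces to it by a computable map.

**(F3)** There is a decidable predicate $R$ for which
$$E=\{e:\ \exists f\colon\mathbb N\to\mathbb N\ \ \forall j\ \ R(e,(f(1),\ldots,f(j)))\}$$
is $\Sigma^1_1$-complete. No $\Sigma^1_1$-complete set is arithmetical [14, Chapter 16].

A *probabilistic automaton* consists of rational stochastic matrices $M_a$, an initial state $q_0$, and a zero–one vector $f$. It accepts a word $a_1\ldots a_k$ with probability $(M_{a_1}\cdots M_{a_k}f)_{q_0}$.

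**(F4)** No algorithm distinguishes the automata that accept some word with probability above $3/4$ from those that accept every word with probability at most $1/4$. This result goes back to Condon and Lipton; see [15].

## 4. A DICHOTOMY FOR THE REGION OF CONVERGENCE TO CONSENSUS

**Theorem 1.** *Let $\Gamma$ be a digraph without isolated vertices.*

1. *Suppose that $\nu=1$ or $b=\nu$. Then $T_{\mathcal P}$ is a subspace for every family with positive diagonals and communication digraph $\Gamma$. It equals $\mathbb R^n$ if $\nu=1$. It consists of the vectors with equal basic components if $b=\nu$.*
2. *Suppose that $1<\nu<b$. Then there is a family of eight real stochastic matrices with positive diagonals and communication digraph $\Gamma$ whose region meets some straight line in a complete analytic set. In particular, $T_{\mathcal P}$ is not Borel.*

The second assertion rests on a fact about decimal expansions with one extra digit.

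**Lemma 1.** *There is a number $\theta\in(0,\,0.002)$ for which the set*
$$A=\Bigl\{\sum_{k\ge1}c_k10^{-k}:\ c_k\in\{1,2,\ldots,7,\ 7-\theta\},\ \ c_k=7-\theta\text{ infinitely often}\Bigr\}$$
*is complete analytic.*

In the proof of Theorem 1, one final class computes the sum $\sum c_k10^{-k}$. The other agents move only at the digit $7-\theta$, so consensus requires that this digit recur.

**Corollary 1.** *If $T_{\mathcal P}$ is not Borel, then every Borel rule $s(0)\mapsto\sigma$ fails to reach consensus from some vector of $T_{\mathcal P}$.*

Indeed, the vectors from which a Borel rule succeeds form a Borel subset of $T_{\mathcal P}$. The corollary covers all Borel state feedback laws, including those that depend on time and on the history.

## 5. HOW MANY AGENTS DOES IT TAKE?

**Theorem 2.** *If $n\le3$, then $T_{\mathcal P}$ is closed for every finite family of stochastic matrices. If the family is also rational, then the rational vectors outside $T_{\mathcal P}$ form a recursively enumerable set.*

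**Example 1.** Let agents 1 and 2 listen to each other, let agent 3 listen to nobody, and let agent 4 listen to agents 1 and 3. By Theorem 1, some weights make the region non-Borel. By Theorem 2, deleting agent 4 leaves a system whose region is closed. Thus an agent to whom nobody listens can change the nature of the region. For a single matrix with convergent powers, nonbasic agents have no effect on it [2].

The weights in Theorem 1 involve the real number $\theta$. Four agents also suffice when the weights are rational and the links are reciprocal.

Fix a radix $N$. For a finite or infinite word $u$ of digits, put $[u]=\sum_ju_jN^{-j}$. For a finite word, define
$$M(u)=\begin{pmatrix}1-[u]&[u]\\ 1-[u]-N^{-|u|}&[u]+N^{-|u|}\end{pmatrix}.$$
The empty word $\varnothing$ gives the identity matrix. The matrix $M(u)$ sends the endpoints of an interval to the endpoints of its subinterval with address $u$. Therefore $M(u')M(u)=M(uu')$.

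Given pairs of words $(g_a,h_a)$, put
$$P_a=\begin{pmatrix}M(g_a)&0\\0&M(h_a)\end{pmatrix},\qquad g(\sigma)=g_{\sigma_1}g_{\sigma_2}\ldots,\qquad h(\sigma)=h_{\sigma_1}h_{\sigma_2}\ldots. \tag{3}$$
For $z\ne0$, the sequence $\sigma$ brings $(0,1,y,y+z)^{\rm T}$ to consensus if and only if
$$g(\sigma)\text{ and }h(\sigma)\text{ are both infinite}\quad\text{and}\quad[g(\sigma)]=y+z\,[h(\sigma)]. \tag{4}$$

**Theorem 3.** *Let $N=10$, and let $\mathcal P$ be the family (3) given by the following table.*

| $a$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $g_a$ | 60 | 20 | 40 | 8 | 6 | 02 | 04 | 08 |
| $h_a$ | $\varnothing$ | 1 | 2 | $\varnothing$ | $\varnothing$ | $\varnothing$ | $\varnothing$ | $\varnothing$ |

*Then the set $\{y:(0,1,y,y-1)^{\rm T}\in T_{\mathcal P}\}$ is complete analytic.*

This family is reciprocal and has positive diagonals. All its entries are multiples of $0.01$. For instance,
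$$P_2=\begin{pmatrix}0.8&0.2&0&0\\0.79&0.21&0&0\\0&0&0.9&0.1\\0&0&0.8&0.2\end{pmatrix}.$$

If zero diagonal entries are allowed, two modes are enough.

**Corollary 2.** *There are two rational stochastic matrices of order $32$ whose region of convergence to consensus is not Borel.*

**Remark 1.** The family of Theorem 3 induces a switched linear system with bounded products on $\mathbb R^4/\operatorname{span}\mathbf 1$. Hence, already in dimension three, the states that can be steered asymptotically to zero need not form a Borel set.

## 6. RATIONAL INITIAL OPINIONS

The preceding results use initial opinions with infinitely many prescribed digits. The difficulty persists for finite data.

**Theorem 4.** *There is a fixed reciprocal family of rational stochastic matrices of order $4$ with positive diagonals for which $T_{\mathcal P}\cap\mathbb Q^4$ is $\Sigma^1_1$-complete.*

By Theorem 2, four is again the least possible number of agents.

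**Corollary 3.** *For this family, there is a rational initial vector that can be brought to consensus, but not by any computable switching sequence.*

To see this, note that the existence of a computable successful sequence is an arithmetical property of the vector. By (F3), membership in $T_{\mathcal P}$ is not.

## 7. THE ORTHOGONAL PROJECTION METHOD UNDER SWITCHING

The least correction of the initial opinions depends only on the closure $\overline{T_{\mathcal P}}$. In this section all diagonals are positive.

Let $\pi=(\pi^1,\ldots,\pi^\nu)$, where $\pi^i$ is a probability vector that vanishes outside $C_i$. Define
$$T_\pi=\{s:(\pi^1)^{\rm T}s=\cdots=(\pi^\nu)^{\rm T}s\},\qquad\beta_i=\|\pi^i\|^{-2},\qquad\alpha=\frac{\sum_i\beta_i\pi^i}{\sum_i\beta_i}.$$
The orthogonal projection onto $T_\pi$ is
$$S_\pi s=s-\sum_i\beta_i\bigl((\pi^i-\alpha)^{\rm T}s\bigr)\pi^i. \tag{5}$$
Indeed, the supports are disjoint, so $(\pi^i)^{\rm T}S_\pi s=\alpha^{\rm T}s$ for all $i$. The coefficients of the vectors $\pi^i$ in (5) sum to zero, so the correction is orthogonal to $T_\pi$. For a single matrix, $\alpha$ and $\beta_i$ are the weights found in [2, Theorem 3].

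For a word $w$, put $\pi(w)=(P_w^{\rm T}\pi_0^1,\ldots,P_w^{\rm T}\pi_0^\nu)$. Let $\Pi$ be the closure of the set of these tuples.

**Theorem 5.** *For every family with positive diagonals,*
$$\overline{T_{\mathcal P}}=\bigcup_{\pi\in\Pi}T_\pi,\qquad\operatorname{dist}(s,T_{\mathcal P})^2=\min_{\pi\in\Pi}\sum_i\beta_i\bigl((\pi^i-\alpha)^{\rm T}s\bigr)^2. \tag{6}$$
*Moreover, for every word $w$,*
$$W^\infty P_wS_{\pi(w)}=\mathbf 1\alpha^{\rm T}, \tag{7}$$
*where $\alpha$, computed from $\pi(w)$, is a probability vector whose support is the set of basic agents.*

This gives a procedure in three stages: project by $S_{\pi(w)}$, apply the word $w$, and then switch cyclically. The matrix (7) takes the place of the regularized power limit of [2]. By (6), a suitable word brings the size of the correction arbitrarily close to its infimum over all switching sequences. The nonbasic agents, which were decisive in Example 1, do not affect this infimum.

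## 8. COMPUTING THE PROJECTION

It remains to find a suitable word.

**Theorem 6.** *There is an algorithm that takes a balanced rational family with positive diagonals, a rational vector $s$, and a rational $\varepsilon\in(0,1/2)$, and returns a word $w$ such that*
$$\|s-S_{\pi(w)}s\|\le\operatorname{dist}(s,T_{\mathcal P})+\varepsilon\|s\|.$$
*For a fixed family of $m$ matrices, $|w|=O(\log^m(1/\varepsilon))$, and the running time is polynomial in $1/\varepsilon$ and the length of the input.*

In particular, Theorem 6 applies to the families of Theorems 3 and 4. The balance assumption cannot be omitted.

**Theorem 7.** *No algorithm, given a rational family with positive diagonals and a rational vector $s\in[0,1]^n$, distinguishes the case $s\in T_{\mathcal P}$ from the case $\operatorname{dist}(s,T_{\mathcal P})\ge1/8$. Here $n$ is part of the input.*

## 9. CONCLUSION

For positive diagonals and digraphs without isolated vertices, the region of convergence to consensus is a subspace for all weights exactly when $\nu=1$ or $b=\nu$. On every other such digraph it can be non-Borel, and then no Borel feedback succeeds on all of it. Four agents are necessary and sufficient for a non-Borel region. The projection method is less fragile. It extends to all families with positive diagonals, and for balanced rational families it can be carried out to any accuracy.

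Three questions are left open. We have not classified digraphs with isolated vertices. We do not know whether the weights in Theorem 1 can always be taken rational. We have not determined whether membership in the region is decidable for three agents.

## APPENDIX

**Proof of Lemma 1.** For nodes $i<j$, put $\lambda(i,j)=1$ if $p(j)=i$. Put $\lambda(i,j)=-1$ if $i\ne0$ and $p(j)=p(i)$. Otherwise put $\lambda(i,j)=0$. Let
$$\theta=\sum_{i<j}\lambda(i,j)\,10^{-(4^j-4^i)}.$$
The numbers $4^j-4^i$ are distinct. The two smallest are $3$ and $12$, and $\lambda(0,1)=1$. Hence $0<\theta<0.002$. We call $7-\theta$ the *special* digit.

For a tree $\tau$, put $y_1=7$. Put $y_k=6$ if $k=4^j$ with $j\in\tau\setminus\{0\}$, and $y_k=3$ for all other $k$. The number $y=\sum y_k10^{-k}$ depends continuously on $\tau$. Since $A$ is analytic, it suffices to prove that $y\in A$ if and only if $\tau$ has an infinite branch.

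A *path* is either the empty set or a set $\gamma=\{j_0,\ldots,j_r\}\subset\tau$ with $j_0=0$ and $p(j_t)=j_{t-1}$. For a path $\gamma$, define
$$e_k(\gamma)=y_k+\sum\lambda(i,j),$$
where the sum is over the triples $(a,i,j)$ with $a\in\gamma$, $i<j$, and $4^a+4^j-4^i=k$. Then
$$y=\sum_ke_k(\gamma)10^{-k}-\theta\sum_{a\in\gamma}10^{-4^a}. \tag{A.1}$$
Appending a node $l$ to $\gamma$ does not change $e_k$ for $k\le4^l$.

*Claim.* Let $k>4^a$ for all $a\in\gamma$. Then $1\le e_k(\gamma)\le7$. Moreover, $e_k(\gamma)=7$ if and only if $k=4^l$ and $\gamma\cup\{l\}$ is a path.

For the empty path this is the definition of $y_k$. Let $\gamma$ be nonempty. We use the fact that a sum of at most three powers of $4$ determines the multiset of its exponents.

If $k=4^l$, then $\{a,j\}=\{i,l\}$, so $a=i$ and $j=l$. Consequently,
$$e_k(\gamma)-y_k=\sum_{t=0}^r\lambda(j_t,l).$$
If $p(l)=j_t$ with $t<r$, the terms with indices $t$ and $t+1$ cancel. Thus the sum is $1$ if $p(l)=j_r$ and $0$ otherwise, as the claim requires.

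If $k$ is not a power of $4$, then $i\notin\{a,j\}$. Any other triple $(a',i',j')$ with the same $k$ satisfies $\{a,j,i'\}=\{a',j',i\}$ as multisets. Hence $i'=i$ and $\{a',j'\}=\{a,j\}$. There are therefore at most two triples, and $1\le e_k(\gamma)\le5$. This proves the claim.

Let $\hat c$ be the integer nearest to $c$. Call the digits $c_1,\ldots,c_{k-1}$ *consistent with* a path $\gamma$ if the special digits among them occupy exactly the positions $4^a$, $a\in\gamma$, and $\hat c_l=e_l(\gamma)$ for all $l<k$. In this case (A.1) gives
$$y-\sum_{l<k}c_l10^{-l}=\sum_{l\ge k}e_l(\gamma)10^{-l}. \tag{A.2}$$

Suppose that $y=\sum c_k10^{-k}$ with admissible digits. We show by induction that every prefix is consistent with a path. The empty prefix is consistent with the empty path. If (A.2) holds, then $\sum_{l\ge k}(c_l-e_l(\gamma))10^{-l}=0$, and all the numbers $c_l$ and $e_l(\gamma)$ in this sum lie in $[1,7]$. Hence $|c_k-e_k(\gamma)|\le2/3$, and so $\hat c_k=e_k(\gamma)$. If $c_k$ is not special, we keep $\gamma$. If it is special, then $e_k(\gamma)=7$, and by the claim $\gamma$ extends by the node $l$ with $k=4^l$. This completes the induction. Infinitely many special digits therefore produce an infinite branch.

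Conversely, take an infinite branch, and let $\gamma_k$ consist of its nodes $a$ with $4^a<k$. Put $c_k=7-\theta$ if $k=4^l$ for a node $l$ of the branch, and $c_k=e_k(\gamma_k)$ otherwise. By the claim, these digits are admissible, and $c_1,\ldots,c_{k-1}$ are consistent with $\gamma_k$. The right-hand side of (A.2) tends to zero, so $y\in A$. ∎

**Proof of Theorem 1.** 1. If $\nu=1$, then by (F1) cyclic switching brings every vector to consensus. If $b=\nu$, the basic opinions never change, so their equality is necessary. By (F1) it is also sufficient.

2. Choose a final class $C$ with at least two agents and a vertex $o\in C$. Define $v\in\mathbb R^C$ by $v_o=1$ and $v_i=-20^{d(i)}$ for $i\ne o$, where $d(i)$ is the length of a shortest directed path from $o$ to $i$.

Let $c\in[1,7]$. For every $i\in C$, the number $(c+v_i)/10$ lies strictly between $v_i$ and $v_j$ for some $j$ to whom $i$ listens in $\Gamma$. For $i=o$, any such $j$ will do, since $v_j<0<(c+1)/10<1$. For $i\ne o$, take the predecessor of $i$ on a shortest path from $o$. Hence $(c+v_i)/10$ is a convex combination, with all coefficients positive, of $v_i$ and the values at all agents to whom $i$ listens. We obtain a stochastic matrix $B(c)$ with positive diagonal whose digraph is the restriction of $\Gamma$ to $C$, and
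$$B(c)v=(c\mathbf 1+v)/10.$$

Define one matrix for each of the eight digits $c$ of Lemma 1. On $C$ it acts as $B(c)$. If $c$ is not special, the agents outside $C$ keep their opinions. If $c$ is special, each agent outside $C$ that listens to somebody in $\Gamma$ gives weight $3/4$ to itself and divides $1/4$ equally among those to whom it listens. The remaining agents keep their opinions. This family has positive diagonals and communication digraph $\Gamma$.

Start the class $C$ at $v$. After the digits $c_1,\ldots,c_k$, its opinions are
$$\Bigl(\sum_{l\le k}c_l10^{-l}\Bigr)\mathbf 1+10^{-k}v. \tag{A.3}$$
We choose the other initial opinions as affine functions of a parameter $y$, so that consensus is reachable exactly when $y\in A$. Lemma 1 then finishes the proof.

*Case 1: all agents are basic.* Since $\nu\ge2$ and no vertex is isolated, there is another final class $C'$ with at least two agents. The block $D$ of the special matrix on $C'$ is primitive. It is also invertible, by diagonal dominance. Take $u\ne0$ orthogonal to the stationary vector of $D$. Start $C'$ at $y\mathbf 1+u$, and start all agents outside $C\cup C'$ at $y$.

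The vectors $D^ju$ tend to zero, and none of them is a multiple of $\mathbf 1$. Thus $C'$ reaches agreement if and only if the special digit occurs infinitely often, and its limit is then $y$. By (A.3), consensus is reachable exactly when $y\in A$.

*Case 2: there are nonbasic agents.* Start the basic agents outside $C$ at $y$, and the nonbasic agents at $y+H$, where $H=20^n$. The basic agents outside $C$ stay at $y$, so consensus requires $\sum c_k10^{-k}=y$. Assume this equality. By (A.3), every basic opinion at time $k$ is at least $y-H10^{-k}$.

Let $f_k$ be the minimum of $s_i(k)-y$ over the nonbasic agents. We claim that $f_k\ge H2^{-k}$. A nonspecial step leaves $f_k$ unchanged. At a special step, by induction,
$$f_{k+1}\ge\tfrac34H2^{-k}-\tfrac14H10^{-k}\ge H2^{-k-1}.$$
If there are only finitely many special steps, the nonbasic agents therefore stop at values above $y$, and consensus fails.

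Suppose that there are infinitely many special steps. At each of them, the vector $z$ of nonbasic deviations from $y$ becomes $D'z+o(1)$, where $D'$ is the nonbasic block of the special matrix. Every nonbasic vertex is reachable from a basic one, so the spectral radius of $D'$ is less than $1$. Hence $z\to0$, and consensus is reached. ∎

**Proof of Theorem 2.** For $n\le2$ the region is $\operatorname{span}\mathbf 1$ or $\mathbb R^n$. Let $n=3$. The function $\operatorname{osc}$ is a norm on the plane $\mathbb R^3/\operatorname{span}\mathbf 1$. A stochastic matrix $P$ acts on this plane with norm at most $1$ and determinant $\det P$.

If some product has norm less than $1$, repeating it gives $T_{\mathcal P}=\mathbb R^3$. If all matrices are permutations, then $T_{\mathcal P}=\operatorname{span}\mathbf 1$. We may thus assume that all products have norm $1$ and that some matrix is not a permutation.

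Let $\sigma$ bring $s(0)$ to consensus. The unit vectors of the plane whose norm is preserved by the first $k$ steps form nested nonempty compact sets. Hence there is a trajectory $z(k)$ under $\sigma$ with $\operatorname{osc}z(k)=1$ for all $k$. For every real $c$,
$$\operatorname{osc}\bigl(z(k)-cs(k)\bigr)\ge\lim_{j\to\infty}\operatorname{osc}\bigl(z(j)-cs(j)\bigr)=1.$$
So $z(k)$ has norm $1$ and is at distance $1$ from the span of $s(k)$. By equivalence of norms, the area of the parallelogram on $z(k)$ and $s(k)$ lies between two fixed positive multiples of $\operatorname{osc}s(k)$. Consequently, for an absolute integer constant $K$,
$$\operatorname{osc}s(k)\le K\,|\det(P_{\sigma_k}\cdots P_{\sigma_1})|\,\operatorname{osc}s(0). \tag{A.4}$$

Let $\mathcal G$ be the finite group generated by $I$ and the permutation matrices of $\mathcal P$. Let $\mathcal Q$ be the finite set of products $PU$, where $U\in\mathcal G$ and $P\in\mathcal P$ is not a permutation. By Hadamard's inequality, there is a rational $q\in(0,1)$ with $|\det Q|\le q$ for all $Q\in\mathcal Q$.

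A successful sequence that eventually uses only permutations reaches consensus in finite time, after which it can be continued arbitrarily. We may therefore assume that it splits into factors from $\mathcal Q$. By (A.4), $s\in T_{\mathcal P}$ implies that some sequence $Q_1,Q_2,\ldots$ in $\mathcal Q$ satisfies
$$\operatorname{osc}(Q_k\cdots Q_1s)\le Kq^k\operatorname{osc}s\quad\text{for all }k. \tag{A.5}$$
The converse is clear, since every element of $\mathcal Q$ is a product of matrices of $\mathcal P$.

By König's lemma, such a sequence exists if and only if, for every $r$, some sequence of length $r$ satisfies (A.5) for $k\le r$. For each $r$ this is a closed condition on $s$, and it is decidable for rational data. Both assertions follow. ∎

**Proof of Theorem 3.** Let $H_j$ be the word of $j$ ones followed by a two, and let $H=H_1H_2H_3\ldots$. For a tree $\tau$ and $j\ge1$, put $F_j=H_{p(j)+1}\ldots H_j$ if $j\in\tau$, and $F_j=\varnothing$ otherwise.

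The digit $2$ marks the end of each word $H_j$. Hence a concatenation $F_{j_1}F_{j_2}\ldots$ of nonempty words equals $H$ exactly when $p(j_1)=0$ and $p(j_{t+1})=j_t$ for all $t$. Thus $H$ is the concatenation of a subsequence of $F_1,F_2,\ldots$ if and only if $\tau$ has an infinite branch.

Encode a word $F=f_1\ldots f_r$ over $\{1,2\}$ by the block of digits
$$6\;0\;(2f_1)\;0\;(2f_2)\;0\ldots(2f_r)\;0\;8.$$
The empty word is encoded by $608$. Let $G$ be the concatenation of the blocks of $F_1,F_2,\ldots$, and put $y=[G]+[H]$. This number depends continuously on $\tau$.

By (4), a sequence $\sigma$ succeeds from $(0,1,y,y-1)^{\rm T}$ exactly when $g(\sigma)$ and $h(\sigma)$ are infinite and $[g(\sigma)]+[h(\sigma)]=y$. The number $y-1/9$ has decimal digits $G^{(k)}+H^{(k)}-1$, where the superscript denotes the $k$th digit. Infinitely many of them are $6$ or $7$, so this expansion is unique. A digit from $0$ to $9$ is the sum of an even digit and an element of $\{0,1\}$ in only one way. Success is therefore equivalent to $g(\sigma)=G$ and $h(\sigma)=H$.

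No word $g_a$ continues past an $8$, so the blocks of $G$ are factorized separately. Each block has exactly two factorizations into the words $g_a$. One begins with $60$, continues with $20$ and $40$, and ends with $8$; it contributes $F_j$ to $h(\sigma)$. The other begins with $6$, continues with $02$ and $04$, and ends with $08$; it contributes nothing. Hence a successful $\sigma$ exists if and only if $\tau$ has an infinite branch. ∎

**Proof of Corollary 2.** Take the block-diagonal matrix with blocks $P_1,\ldots,P_8$ from Theorem 3, and the matrix that shifts the eight groups of four agents cyclically. With $y$ and $G$ as above, start one group at $(0,1,y,y-1)^{\rm T}$ and all other agents at $[G]$. This vector depends continuously on $\tau$.

Shifts allow any sequence of the matrices $P_a$ to be applied to the nonconstant quadruple of opinions, and the constant quadruples never change. Finitely many applications cannot produce consensus, because the $P_a$ are invertible. Every successful infinite sequence has limit $[G]$. Hence consensus is reachable exactly when $\tau$ has an infinite branch. ∎

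**Proof of Theorem 4.** The set is $\Sigma^1_1$ by its definition. We reduce the set $E$ of (F3) to it.

Consider a register machine with the usual instructions [16] and one more: add an arbitrarily chosen natural number to a register. Fix a program that, on input $e$, chooses $f(1),f(2),\ldots$ in turn and halts as soon as $R(e,(f(1),\ldots,f(j)))$ fails. It has an infinite run if and only if $e\in E$.

We simulate it by a finite automaton with a queue. A transition $(q,u,v,q')$ passes from state $q$ to state $q'$, removes $u$ from the front of the queue, and appends $v$. Here $u$ is one symbol or is empty. Register values $r_1,\ldots,r_t$ are stored as $\mathtt 1^{r_1}\#\ldots\mathtt 1^{r_t}\#$.

Each instruction is executed in one pass, which copies the queue from front to back and modifies or tests one register. An arbitrary addition uses a loop that reads nothing and appends $\mathtt 1$. A transition that reads $\#$ also appends it, so the queue always contains $\#$. The halting state has no transitions. Let $q_0$ be the initial state and $v_e$ the initial queue. Then $e\in E$ if and only if the automaton has a run that reads infinitely many symbols.

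For each state $q$, introduce two *markers* $q$ and $\bar q$. Identify the queue symbols and the markers with the digits $1,\ldots,N-2$ for a suitable radix $N$. Define the family (3) by the following pairs $(g,h)$:

- $(u,\ \bar q\,v\,q')$ for each transition $(q,u,v,q')$;
- the *cleaning pair* $(p\,\bar p,\ \bar q\,q)$ for all states $p$ and $q$.

Each block $M(\cdot)$ is either the identity or positive. The family is thus reciprocal and has positive diagonals.

Put $w_e=v_eq_0$, and take the initial vector $(0,1,[w_e],[w_e]+N^{-|w_e|})^{\rm T}$. Expansions that avoid the digits $0$ and $N-1$ are unique, and $h(\sigma)$ is always infinite. By (4), success is equivalent to
$$g(\sigma)=w_e\,h(\sigma). \tag{A.6}$$

Suppose that (A.6) holds. On its left-hand side every unbarred marker $p$ is followed by $\bar p$, so the same is true on the right. Hence the first pair of $\sigma$ begins in state $q_0$, and each later pair begins in the state where the preceding one ends. Delete the cleaning pairs, which do not change the state, and erase all markers from (A.6). We obtain a chain of transitions in which the word read equals $v_e$ followed by the word written.

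By induction this chain is a legal run: the queue is nonempty before each transition, so the symbol read is its front symbol. The run cannot read only finitely many symbols, since a symbol $\#$ would then remain unread. Thus $e\in E$.

Conversely, take a run that reads infinitely many symbols, and select its pairs in order. At every stage, the unread part of the right-hand side of (A.6) contains a queue symbol. The first such symbol is preceded by finitely many factors $p\bar p$. Before each reading transition, consume these factors by cleaning pairs for the current state. The left-hand side then remains a prefix of the right-hand side and grows without bound. Hence (A.6) holds. ∎

**Proof of Theorem 5.** Agents of $C_i$ listen only within $C_i$, so $\pi^i(w)$ vanishes outside $C_i$. It is positive on $C_i$ because the diagonals are positive. By (F1), every row of $W^\infty P_w$ is a convex combination of the rows $\pi^i(w)^{\rm T}$. Together with (5), this gives (7) and the inclusion $T_{\pi(w)}\subset T_{\mathcal P}$. The matrix $S_\pi$ is continuous in $\pi$, so $T_\pi\subset\overline{T_{\mathcal P}}$ for every $\pi\in\Pi$.

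Conversely, let $\sigma$ bring $s$ to $c\mathbf 1$, and let $w_k$ be its prefixes. Then $\pi^i(w_k)^{\rm T}s=(\pi_0^i)^{\rm T}s(k)\to c$ for every $i$. Hence $s\in T_\pi$ for any limit point $\pi$ of the tuples $\pi(w_k)$. Since $\Pi$ is compact, the union in (6) is closed. This proves the first equality in (6). The second follows from (5) and the orthogonality of the vectors $\pi^i$. ∎

**Proof of Theorem 6.** Restrict all matrices to the basic agents, and measure them in the maximum absolute row sum norm. Let $\delta$ be the least positive entry of these matrices.

First, every positive entry of a product is at least $\eta=\delta^b$. Bounds of this kind are standard (cf. [17]). To prove this one, follow a column of the product as factors are added on the left. Its support never shrinks. If a factor leaves the support unchanged, then no arc of that factor leaves the support. By balance, no arc enters it either, so the least positive entry does not decrease. The support grows fewer than $b$ times, and each time the least positive entry is multiplied by at least $\delta$.

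Next, we shorten words. For $0<\xi<1$, put
$$K=b\lceil\eta^{-1}\rceil\lceil\log_2(4/\xi)\rceil,\qquad\ell_0(\xi)=0,\qquad\ell_j(\xi)=K\bigl(\ell_{j-1}(\xi/(2K))+1\bigr).$$
We claim that a product involving $j$ distinct matrices is within $\xi$ of a product of length at most $\ell_j(\xi)$.

We argue by induction on $j$. The union of the digraphs of the $j$ matrices is a disjoint union of strong components. Cut the word, from its beginning, into minimal blocks that contain all $j$ letters, followed by at most one incomplete block. A product of $b$ complete blocks is positive on each component, with entries at least $\eta$. Multiplication by it on the left therefore contracts the largest $\ell_1$-distance between two rows of one component by the factor $1-\eta$.

After $K$ complete blocks, this distance is at most $\xi/2$. Later factors only form convex combinations of rows within a component, so discarding them costs at most $\xi/2$. At most $K$ blocks remain. Each is a word in fewer than $j$ letters, followed by at most one letter. Shorten each of these words with error $\xi/(2K)$. Since errors in stochastic factors at most add up, the claim follows. For a fixed family, $\ell=\ell_m(\xi)$ is $O(\log^m(1/\xi))$ as $\xi\to0$.

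Now construct lists of words $\mathcal W_0,\ldots,\mathcal W_\ell$, starting with the empty word. To obtain $\mathcal W_{k+1}$, take the words of $\mathcal W_k$ and their one-letter extensions. Keep one word for each occupied cell of the grid of mesh $\xi/(b\ell)$ in the space of $b\times b$ matrices. By induction, every product of length at most $k$ is within $k\xi/\ell$ of a product from $\mathcal W_k$. Hence every product is within $2\xi$ of one from $\mathcal W_\ell$. Each list has at most $(b\ell/\xi+1)^{b^2}$ members.

Let $w'$ be any word, and let $w\in\mathcal W_\ell$ approximate it. Then $\|\pi^i(w)-\pi^i(w')\|_1\le2\xi$ for every $i$. Take $s'=S_{\pi(w')}s$, and subtract the number $(\pi^i(w)-\pi^i(w'))^{\rm T}s'$ from its components in $C_i$, for each $i$. The result lies in $T_{\pi(w)}$. It is within $2\xi\sqrt n\,\|s\|$ of $s'$, because $\|s'\|\le\|s\|$. By Theorem 5,
$$\min_{w\in\mathcal W_\ell}\|s-S_{\pi(w)}s\|\le\operatorname{dist}(s,T_{\mathcal P})+2\xi\sqrt n\,\|s\|.$$
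Put $\xi=\varepsilon/(2n)$ and return a minimizing word. The vectors $\pi_0^i$ and all squared distances are rational and can be computed exactly. The bounds on $\ell$ and on the list sizes give the stated complexity. ∎

**Proof of Theorem 7.** Take an automaton from (F4). Use opinions $(x,x',u,v)$, where $x$ and $x'$ are indexed by its states and $u,v$ are scalars. The initial vector is $s=(f,f,1/2,1)$. In each mode, the agents named below move halfway to their targets, and all others keep their opinions:

1. $x'$ moves toward $M_ax$ (one mode for each letter $a$);
2. $x$ moves toward $x'$;
3. $x$ and $x'$ move toward $x_{q_0}\mathbf 1$, and $u$ moves toward $v$;
4. $x$ and $x'$ move toward $x_{q_0}\mathbf 1$, and $v$ moves toward $u$.

All the matrices are rational and stochastic, and have positive diagonals.

Suppose that some word is accepted with probability above $3/4$. A long run of mode 1 followed by a long run of mode 2 approximates the map $x\mapsto M_ax$ arbitrarily well. Applying the letters of the word in reverse order, we reach $x_{q_0}=c\in(1/2,1]$. From then on, use modes 3 and 4 to bisect $[u,v]$ so that it always contains $c$. The opinion $x_{q_0}$ stays fixed, and all opinions tend to $c$. Thus $s\in T_{\mathcal P}$.

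Suppose instead that every word is accepted with probability at most $1/4$. Consider the set
$$\mathcal C=\{z:\ (M_{a_1}\cdots M_{a_k}z)_{q_0}\le1/4\text{ for all words, including the empty one}\}.$$
It is convex and contains $f$. It is mapped into itself by every $M_a$ and by $z\mapsto z_{q_0}\mathbf 1$. Hence $x,x'\in\mathcal C$ at all times, under every switching sequence. Since $u\ge1/2$ throughout, we always have $u-x_{q_0}\ge1/4$.

Stochastic matrices do not increase the maximum norm. A correction of Euclidean length $r<1/8$ therefore leaves this difference at least $1/4-2r>0$ forever. Thus $\operatorname{dist}(s,T_{\mathcal P})\ge1/8$. An algorithm distinguishing the two cases would contradict (F4). ∎

## REFERENCES

1. DeGroot, M.H., Reaching a Consensus, *J. Amer. Statist. Assoc.*, 1974, vol. 69, pp. 118–121.
2. Agaev, R.P. and Chebotarev, P.Yu., The Projection Method for Reaching Consensus and the Regularized Power Limit of a Stochastic Matrix, *Autom. Remote Control*, 2011, vol. 72, no. 12; arXiv:1109.3948.
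3. Bolouki, S., Malhamé, R.P., Siami, M., and Motee, N., Éminence Grise Coalitions: On the Shaping of Public Opinion, arXiv:1409.7091.
4. Blondel, V. and Olshevsky, A., How to Decide Consensus? A Combinatorial Necessary and Sufficient Condition and a Proof that Consensus is Decidable but NP-Hard, arXiv:1202.3167.
5. Chevalier, P.-Y., Hendrickx, J.M., and Jungers, R.M., Efficient Algorithms for the Consensus Decision Problem, arXiv:1409.6505.
6. Chevalier, P.-Y., Hendrickx, J.M., and Jungers, R.M., Reachability of Consensus and Synchronizing Automata, arXiv:1505.00144.
7. Jungers, R.M. and Mason, P., On Feedback Stabilization of Linear Switched Systems via Switching Signal Control, *SIAM J. Control Optim.*, 2017, vol. 55, pp. 1179–1198.
8. Paz, A., *Introduction to Probabilistic Automata*, New York: Academic, 1971.
9. Dube, S., Undecidable Problems in Fractal Geometry, *Complex Systems*, 1993, vol. 7, pp. 423–444.
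10. Finkel, O., On the Topological Complexity of Infinitary Rational Relations, *RAIRO Theor. Inform. Appl.*, 2003, vol. 37, pp. 105–113.
11. Finkel, O., The Exact Complexity of the Infinite Post Correspondence Problem, *Inform. Process. Lett.*, 2015, vol. 115, pp. 609–611.
12. Apt, K.R. and Plotkin, G.D., Countable Nondeterminism and Random Assignment, *J. ACM*, 1986, vol. 33, pp. 724–767.
13. Kechris, A.S., *Classical Descriptive Set Theory*, New York: Springer, 1995.
14. Rogers, H., *Theory of Recursive Functions and Effective Computability*, New York: McGraw-Hill, 1967.
15. Madani, O., Hanks, S., and Condon, A., On the Undecidability of Probabilistic Planning and Related Stochastic Optimization Problems, *Artificial Intelligence*, 2003, vol. 147, pp. 5–34.
16. Minsky, M., *Computation: Finite and Infinite Machines*, Englewood Cliffs: Prentice-Hall, 1967.
17. Lorenz, J., A Stabilization Theorem for Dynamics of Continuous Opinions, *Physica A*, 2005, vol. 355, pp. 217–223.
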